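# Adam and Muon in Each Other's Geometry under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and Muon were recently shown to have the same complexity under a common Euclidean oracle with a finite $p$th noise moment, with each method judged in its own stationarity norm. We ask what happens when both are judged in the same norm, and give matching upper and lower bounds for $r\times n$ matrices with $r\le n$. In Muon's norm, best-tuned Adam needs $\Theta(n^{1-p/2})$ times as many samples as Muon. This factor is constant under finite variance, so heavy tails alone do separate the two methods. In Adam's norm, best-tuned Muon needs $\Theta(r^{(3p-2)/(2p-2)})$ times as many samples as Adam. More generally, a criterion that can exceed a method's own by a factor $\kappa$ costs Muon $\kappa^{(3p-2)/(p-1)}$, while for Adam-mini the sharp exponent is only $2-p$.

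## 1 Introduction

Heavy-tailed gradient noise is one proposed reason why Muon (Jordan et al., 2024) can outperform Adam (Kingma & Ba, 2015). Anonymous (2027) argues against this explanation. Under Euclidean smoothness and a $p$th noise moment, that paper proves that both methods reach accuracy $\varepsilon$ with $O(T_\varepsilon)$ samples, where

$$T_\varepsilon:=\frac{\Delta L}{\varepsilon^2}\Big(\frac{\sigma}{\varepsilon}\Big)^{q},\qquad q:=\frac{p}{p-1}.$$

The two guarantees concern different quantities. For a gradient $G\in\mathbb R^{r\times n}$ with $r\le n$, Adam and Muon are judged respectively by

$$\mathcal A(G)=\|\operatorname{vec}G\|_1/\sqrt{rn},\qquad \mathcal N(G)=\|G\|_*/\sqrt r .$$

Appendix F.7 of that paper converts such guarantees by norm inequalities, so a norm ratio $\kappa$ multiplies the bound by $\kappa^{q+2}$. This does not determine what either algorithm actually pays.

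> **Question.** What is the complexity of Adam in Muon's norm, and of Muon in Adam's norm, when each may be retuned for the new target?

Table 1 gives the answer.

**Table 1:** Best-tuned complexity divided by $T_\varepsilon$. Every entry is tight up to constants depending only on $p$.

| Method | Criterion $\mathcal A$ | Criterion $\mathcal N$ | Frobenius norm |
|---|---|---|---|
| Adam | $1$ | $n^{1-p/2}$ | $(rn)^{1-p/2}$ |
| Muon | $r^{1+q/2}$ | $1$ | $r^{1+q/2}$ |

We make three contributions.

- We lower the conversion factor for Adam-mini from $\kappa^{q+2}$ to $\kappa^{2-p}$. The case $\kappa=1$ also removes the dimension-dependent burn-in of the earlier analysis.
- We prove that no learning rate, stabilizer or memory length improves the exponent $2-p$.
- We prove that Muon pays the full factor $\kappa^{q+2}$ in *every* norm, for every learning rate and momentum.

## 2 Problem Setting and Algorithms

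**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\nabla_t=\nabla F(x_t)$, and $\mathbb E_{t-1}$ for expectation given the past. Positive constants $c,C$ depend at most on $p$ and may change between lines.

**Assumption 1.** The objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(x_1)-\inf F\le\Delta$ with $x_1=0$. Each step uses one stochastic gradient $g_t=\nabla_t+\xi_t$, where $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p$ for some $p\in(1,2]$.

### 2.1 Adam-mini and Muon

Given a partition $\mathcal P$ into blocks of sizes $d_j$, Adam-mini (Zhang et al., 2025) starts from zero buffers and runs

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t^{(j)}=\beta_2v_{t-1}^{(j)}+(1-\beta_2)\frac{\|g_t^{(j)}\|^2}{d_j},\qquad x_{t+1}^{(j)}=x_t^{(j)}-\frac{\eta\, m_t^{(j)}}{\sqrt{v_t^{(j)}}+\epsilon_{\rm alg}}.$$

Singleton blocks give Adam. A *tuning* is any choice of $\eta,\epsilon_{\rm alg}>0$, $\beta_2\in[0,1)$ and $\beta_1\in[\beta_2^2,\beta_2]$. This is the momentum window of Anonymous (2027). The natural criterion is $\mathsf S_{\mathcal P}(h)=d^{-1/2}\sum_j\sqrt{d_j}\|h^{(j)}\|$.

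Muon starts from $m_0=0$ and runs

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-\eta\operatorname{msign}(m_t).$$

Here $\operatorname{msign}$ is the compact polar factor, with $\operatorname{msign}(0)=0$. A tuning is any $\eta>0$ and $\beta\in[0,1)$.

### 2.2 Complexity in a Prescribed Geometry

**Definition 1.** For a norm $N$, let $T_{\rm Adam}(\varepsilon;N)$ be the least $T$ for which some tuning of Adam-mini gives $T^{-1}\sum_{t\le T}\mathbb E N(\nabla_t)\le\varepsilon$ on every instance satisfying Assumption 1. Define $T_{\rm Muon}(\varepsilon;N)$ likewise.

## 3 Upper Bounds

**Theorem 1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $N$ be a norm with $N\le\|\cdot\|$ and $N\le\kappa\mathsf S_{\mathcal P}$, where $\kappa\ge1$. For $0<\nu\le\sigma/2$, run Adam-mini with $\beta_1\in[\beta_2^2,\beta_2]$ and*

$$1-\beta_2=\delta:=\Big(\frac\nu\sigma\Big)^q,\qquad \epsilon_{\rm alg}=\frac{\kappa\nu}{\sqrt{d\delta}},\qquad \eta=\frac{c_0\,\delta\,\epsilon_{\rm alg}}{\kappa^{2-p}L}.\tag{1}$$

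*Then $T^{-1}\sum_{t\le T}\mathbb EN(\nabla_t)\le C_0\nu$ whenever $T\ge\kappa^{2-p}T_\nu$. Hence $T_{\rm Adam}(\varepsilon;N)\le C\kappa^{2-p}T_\varepsilon$ for $\varepsilon\le\min\{\sigma,\sqrt{\Delta L}\}$.*

The proof is in Appendix A.

*Remark 1 (Origin of the exponent).* Raising the stabilizer by a factor $\kappa$ keeps concentrated gradients from being suppressed. It also admits dense outliers that are $\kappa$ times larger, which multiplies their truncated second moment by $\kappa^{2-p}$. The proof must charge this loss only once, to the learning rate. It therefore cannot use a mean-square bound on the whole momentum error.

*Remark 2 (No burn-in).* With $N=\mathsf S_{\mathcal P}$, we recover the complexity in Theorem 2 of Anonymous (2027) without the condition $\sqrt{d/d_{\min}}(1-\beta_2)\le1/8$, where $d_{\min}=\min_jd_j$.

For Muon we use Corollary 12 of that paper, which states that

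$$T_{\rm Muon}(\varepsilon;\mathcal N)\le CT_\varepsilon\qquad\text{for }\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}\}.\tag{2}$$

## 4 Lower Bounds and Optimality

Both lower bounds hold even for *stateless* oracles, whose law depends only on the query point. The proofs are in Appendices B and C.

**Theorem 2 (Adam-mini).** *Let $B_0,B_1$ be disjoint nonempty unions of blocks with $\kappa:=\sqrt{|B_1|/|B_0|}\ge1$, and let $e_i=\mathbf 1_{B_i}/\sqrt{|B_i|}$. Suppose $N(xe_0+ye_1)\ge|x|/2$ for all $x,y\in\mathbb R$. If $\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}/\kappa\}$, then*

$$T_{\rm Adam}(\varepsilon;N)\ge c\,\kappa^{2-p}\,T_\varepsilon.$$

**Theorem 3 (Muon).** *Let $4\le r\le n$, let $N$ be any norm on $\mathbb R^{r\times n}$, and put $\kappa=\max_{G\neq0}N(G)/\mathcal N(G)$. If $\varepsilon\le c\,\kappa r^{-1/2}\min\{\sigma,\sqrt{\Delta L}\}$, then*

$$T_{\rm Muon}(\varepsilon;N)=\Theta\big(\kappa^{q+2}\,T_\varepsilon\big).$$

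*Moreover, for each tuning and each $T\le c\kappa^{q+2}T_\varepsilon$, some instance has $\min_{t\le T}N(\nabla_t)\ge3\varepsilon$ with probability at least $1/2$.*

*Remark 3 (Proof idea).* The criterion detects a concentrated direction, along which the method descends. Meanwhile, unbiased noise drives a dense direction uphill quickly enough to replace the lost height. Long momentum prevents this on a linear slope. We overcome it with a periodic landscape that stores the momentum of each outlier as height.

## 5 Comparison of Adam and Muon, and Implications

**Corollary 4.** *Table 1 holds for $4\le r\le n$ and $\varepsilon\le c\min\{\sigma,\sqrt{\Delta L}\}/\sqrt{rn}$.*

*Proof.* Put $d=rn$. All three criteria are at most $\|\cdot\|$. Also $\mathcal N\le\sqrt n\,\mathcal A$ and $\|\cdot\|\le\sqrt d\,\mathcal A$, so Theorem 1 gives Adam's upper bounds.

For the lower bounds, apply Theorem 2 with $B_1$ the complement of $B_0$. For $\mathcal A$, take $|B_0|=\lfloor d/2\rfloor$. For the Frobenius norm, take $|B_0|=1$. For $\mathcal N$, let $B_0$ be the diagonal. Then $\kappa^2=n-1$, and $\mathcal N(xe_0+ye_1)\ge|x|$ because the nuclear norm dominates the absolute diagonal sum.

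Finally, $\mathcal A\le\|\cdot\|\le\sqrt r\,\mathcal N$, with equality at the all-ones matrix. Theorem 3 gives Muon's row. ∎

**Heavy tails separate the methods.** In the criterion $\mathcal N$, the methods tie at $p=2$, and Muon wins by a polynomial factor for every $p<2$. Only the moment assumption differs between these two statements. Equal exponents in $\varepsilon$ therefore do not exclude an advantage caused by heavy tails.

**The separation is asymmetric.** On square matrices, Adam loses at most a factor of order $\sqrt r$ in Muon's norm. Muon loses at least order $r^2$ in Adam's norm, and this exponent diverges as $p\downarrow1$. In the Frobenius norm, the two complexities cross at $n\asymp r^{p^2/((p-1)(2-p))}$ for $p<2$. Since $p^2-8(p-1)(2-p)=(3p-4)^2$, Adam is no worse up to constants whenever $n\le r^8$.

**The partition has a price.** For a partition with at least two blocks, let $B_0$ be the smallest block and $B_1$ its complement. Theorems 1 and 2 show that the Euclidean complexity of Adam-mini is $\Theta((d/d_{\min})^{1-p/2}T_\varepsilon)$ for small $\varepsilon$. Normalized momentum needs only $O(T_\varepsilon)$ samples (Liu & Zhou, 2025).

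*Remark 4 (Scope).* We treat constant hyperparameters, one sample per step and exact polar factors, without bias correction or weight decay. We make no claim for Adam outside the stated momentum window. The hard instances depend on the tuning, and the long-momentum instance for Muon uses exact cancellation in the buffer. These worst-case results do not predict which method trains a given network faster.

## 6 Related Work

The closest work is Anonymous (2027), whose problem class, criteria and idea of splitting the noise into core and tail we adopt. Kim & Fan (2026) show that a shared stabilizer is suboptimal for $\ell_1$ stationarity under *coordinatewise* smoothness and noise bounds. Their construction offsets progress with a control coordinate, a device that also underlies our instances. Kim (2026) studies the slowdown caused by second-moment memory.

For Muon, Shen et al. (2026) obtain an upper bound with the factor $r^2$ at $p=2$. Theorem 3 shows that this factor is necessary even for the Frobenius target. Hübler et al. (2026), Zhang & Lin (2026) and Tao et al. (2026) prove tight nuclear-norm bounds under spectral smoothness and matrix-adapted noise. Those bounds concern Muon's own criterion.

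Several ingredients of our lower bounds have precedents. Rare-reveal oracles appear in Arjevani et al. (2023), and skewed-noise counterexamples in Reddi et al. (2018) and Karimireddy et al. (2019). Cartis et al. (2010) and Drori & Shamir (2020) interpolate prescribed trajectories. Tao et al. (2026) use gradients that cancel in the momentum buffer. The periodic landscapes resemble Brownian ratchets from physics.

## 7 Conclusion

Adam and Muon tie when each is measured in its own norm, but they respond very differently to a change of norm. The sharp conversion exponents are $2-p$ for Adam and $(3p-2)/(p-1)$ for Muon. Whether schedules or mini-batches can change these exponents remains open.

## A Proof of the Upper Bound

### A.1 Bounds on the Updates

Put $\delta=1-\beta_2$, $\delta_1=1-\beta_1\in[\delta,2\delta]$ and $\gamma=\eta/\epsilon_{\rm alg}$. Let $P_t$ be the diagonal matrix equal to $\epsilon_{\rm alg}/(\sqrt{v_t^{(j)}}+\epsilon_{\rm alg})$ on block $j$. Then $x_{t+1}=x_t-\gamma u_t$ with $u_t=P_tm_t$.

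Define $w_k=\delta_1\beta_1^k$ and $\bar w_k=2\delta\beta_2^{k/2}$, so that $m_t=\sum_{i\le t}w_{t-i}g_i$. Since $v_t\ge\beta_2^{t-i}v_i$ and $d_jv_t^{(j)}\ge\delta\|g_t^{(j)}\|^2$, every tuning satisfies

$$w_{t-i}P_t\preceq\bar w_{t-i}P_i,\qquad \sum_{k\ge0}\bar w_k\le4,\qquad \|P_tg_t\|\le\epsilon_{\rm alg}\sqrt{d/\delta}.\tag{3}$$

In particular, the steps are bounded, which makes the expectations below finite.

For the rest of this appendix, assume (1) with $c_0\le1/2$. Constants $C$ are universal, and they do not depend on $c_0$ until it is fixed. Set $\alpha=c_0\kappa^{p-2}$, so $L\gamma=\alpha\delta$. Smoothness and the bound on $T$ give

$$\|\nabla_{t+1}-\nabla_t\|\le\alpha\delta\|u_t\|,\qquad \|\nabla_1\|^2\le2L\Delta\le2\delta T\nu^2\le T^2\nu^2.\tag{4}$$

For a random sequence $z$, write $\|z\|_T^2=T^{-1}\sum_{t\le T}\mathbb E\|z_t\|^2$. Let $a_t=\|P_t^{1/2}\nabla_t\|$ and $A=\|a\|_T$.

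### A.2 Core and Tail Decomposition

Let $\omega_t=\xi_t\mathbf 1\{\|\xi_t\|>\nu/\delta\}$, $\zeta_t=\xi_t-\omega_t$ and $\bar\omega_t=\min\{\|\omega_t\|,\kappa\nu/\delta\}$. As $\sigma^p=\nu^p\delta^{1-p}$,

$$\mathbb E_{t-1}\|\omega_t\|\le\nu,\qquad\|\mathbb E_{t-1}\zeta_t\|\le\nu,\qquad\mathbb E_{t-1}\|\zeta_t\|^2\le\frac{\nu^2}{\delta},\qquad\mathbb E_{t-1}\bar\omega_t^2\le\frac{\kappa^{2-p}\nu^2}{\delta}.\tag{5}$$

Write $m_t=\nabla_t+e_t+\sum_{i\le t}w_{t-i}\omega_i$, where

$$e_t=-\beta_1^t\nabla_1-\sum_{i<t}\beta_1^{t-i}(\nabla_{i+1}-\nabla_i)+\sum_{i\le t}w_{t-i}\zeta_i,$$

and put $Y_t=\sum_{i\le t}\bar w_{t-i}\|P_i\omega_i\|$.

**Lemma A.1.** *We have $\|e\|_T\le4\nu+\alpha\|u\|_T$ and $\|u\|_T+\|Y\|_T\le C(A+\kappa^{1-p/2}\nu)$.*

*Proof.* By (4), the first two terms of $e$ have norms at most $\sqrt2\nu$ and $\alpha\|u\|_T$. Split $\zeta_i$ into its conditional mean and a martingale difference. Since $\sum w_k^2\le2\delta$, the last term has norm at most $(1+\sqrt2)\nu$.

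When $\omega_i\ne0$, it equals $g_i-\nabla_i$. Hence (3) gives $\|P_i\omega_i\|\le\bar\omega_i+a_i$. Splitting $\bar\omega_i$ in the same way and using $\sum\bar w_k^2\le8\delta$ gives $\|Y\|_T\le4A+7\kappa^{1-p/2}\nu$. Finally, (3) gives $\|u_t\|\le a_t+\|e_t\|+Y_t$, and the term $\alpha\|u\|_T$ can be absorbed. ∎

### A.3 Descent

**Lemma A.2.** *For a small universal $c_0$, we have $A\le C\nu$ and $\alpha\|u\|_T\le C\nu$.*

*Proof.* Smoothness and $\Delta/(\gamma T)\le\nu^2/c_0$ give

$$\frac1T\sum_t\mathbb E\langle\nabla_t,u_t\rangle\le\frac{\nu^2}{c_0}+\alpha\|u\|_T^2.$$

On the other hand,

$$\langle\nabla_t,u_t\rangle\ge a_t^2-a_t\|e_t\|-\sum_{i\le t}w_{t-i}|\langle\nabla_t,P_t\omega_i\rangle|.$$

We compare each outlier with the gradient at its arrival time. Write $\nabla_t=\nabla_i+(\nabla_t-\nabla_i)$, and use (3), (4) and $P_i\preceq\sqrt2P_{i-1}$. The $i$th summand is at most

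$$\bar w_{t-i}\Big(\sqrt2\,\|P_{i-1}\nabla_i\|\,\|\omega_i\|+\alpha\delta\,\|P_i\omega_i\|\sum_{i\le k<t}\|u_k\|\Big).$$

The factor $\|P_{i-1}\nabla_i\|$ is predictable. It is at most $a_{i-1}+\alpha\|u_{i-1}\|$ for $i\ge2$, and at most $T\nu$ for $i=1$. By (5), the first part therefore contributes at most $6\nu(A+\alpha\|u\|_T+\nu)$ to the expected time average.

Since $\sum_{t>k}\bar w_{t-i}\le2\bar w_{k-i}/\delta$, the second part sums over $i$ and $t$ to at most $2\alpha\sum_k\|u_k\|Y_k$. Lemma A.1 and $\alpha\kappa^{2-p}=c_0$ now yield

$$A^2\le\nu^2/c_0+C\nu(A+\nu)+Cc_0(A^2+\nu^2).$$

Fix $c_0$ with $Cc_0\le1/2$. This gives the first claim, and Lemma A.1 gives the second. ∎

### A.4 Bounding the Denominators

Let $N_t=N(\nabla_t)$ and $W_t=\nu^{-1}\sum_{i\le t}\delta\beta_2^{(t-i)/2}\|\omega_i\|$, with $W_0=0$.

**Lemma A.3.** *We have $T^{-1}\sum_t\mathbb E[N_t/(1+W_t)]\le C\nu$.*

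*Proof.* Fix $t$, and set

$$D_j=\sqrt{v_t^{(j)}}+\epsilon_{\rm alg},\qquad b_j^2=\sum_{i\le t}\delta\beta_2^{t-i}\|g_i^{(j)}-\nabla_t^{(j)}\|^2,\qquad b^2=\sum_jb_j^2.$$

Minkowski's inequality gives $\sqrt{d_j}D_j\le3\max\{\sqrt{d_j}\epsilon_{\rm alg},\|\nabla_t^{(j)}\|,b_j\}$. Group the blocks by which term attains the maximum, and split $\nabla_t=h_1+h_2+h_3$ accordingly. Recall that $a_t^2=\epsilon_{\rm alg}\sum_j\|\nabla_t^{(j)}\|^2/D_j$.

- In the first group $D_j\le3\epsilon_{\rm alg}$, so $\|h_1\|\le\sqrt3a_t$.
- In the second group $\sqrt{d_j}\le3\|\nabla_t^{(j)}\|/D_j$, so $\kappa\mathsf S_{\mathcal P}(h_2)\le3\sqrt\delta a_t^2/\nu$.
- In the third group $d_jD_j\le3b_j^2/\epsilon_{\rm alg}$, so Cauchy–Schwarz gives $\kappa\mathsf S_{\mathcal P}(h_3)\le\sqrt{3\delta}\,a_tb/\nu$.

Next, $\sqrt\delta\,b\le Z_t+\nu W_t$, where $Z_t^2=\delta^2\sum_{i\le t}\beta_2^{t-i}\|\nabla_i-\nabla_t+\zeta_i\|^2$. By (4), (5) and Lemma A.2,

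$$\|Z\|_T^2\le2\delta^2\sum_{k\ge0}\beta_2^k\big(k^2\delta^2\alpha^2\|u\|_T^2+\nu^2/\delta\big)\le C\nu^2.$$

The three bounds combine to $N_t/(1+W_t)\le3a_t(1+a_t/\nu+Z_t/\nu)$. Cauchy–Schwarz and Lemma A.2 finish the proof. ∎

### A.5 Proof of Theorem 1

It remains to remove the weight. Put $\phi_t=\log(1+W_t)$. Concavity, (5) and $1-\sqrt{\beta_2}\ge\delta/2$ give

$$\mathbb E_{t-1}\phi_t-\phi_{t-1}\le\frac\delta2\Big(\frac3{1+W_{t-1}}-1\Big).$$

Multiply by the predictable quantity $N_t$ and sum by parts. Since $|N_{t+1}-N_t|\le\alpha\delta\|u_t\|$,

$$\sum_t\mathbb EN_t\le3\sum_t\mathbb E\frac{N_t}{1+W_{t-1}}+2\alpha\sum_t\mathbb E\big[\phi_t\|u_t\|\big].$$

Shifting the index bounds the first sum on the right by $N_1+\sum_t\mathbb E[N_t/(1+W_t)+\alpha\|u_t\|]\le CT\nu$. Also $\mathbb E\phi_t^2\le\mathbb EW_t\le2$, so the last term is at most $CT\nu$ by Lemma A.2. ∎

## B Proof of the Lower Bound for Adam-mini

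### B.1 A Planar Family

For a slope $s>0$, let $\psi'(z)=s\min\{1,(2+2sz/\Delta)_+\}$. Then $\psi'=s$ on $[-\Delta/(2s),\infty)$, and $\psi(0)-\inf\psi=3\Delta/4$. The objective

$$F(x,y)=f(y)+\psi(x+\lambda y)\tag{6}$$

is $L$-smooth with gap at most $\Delta$ provided that

$$f(0)-\inf f\le\Delta/4,\qquad\operatorname{Lip}(f')\le L/2,\qquad(1+\lambda^2)s^2\le\Delta L/4.\tag{7}$$

We will also use $\mathbb E|I/\theta-1|^p\le2\theta^{1-p}$ for $I\sim\operatorname{Bernoulli}(\theta)$. All Bernoulli sequences below are independent.

Let $x,y$ be the coordinates along $e_0,e_1$, and keep all oracle answers in this plane. Adam-mini then reduces to two scalar recursions. The first is

$$x_{t+1}=x_t-\gamma P_tm_t,\qquad P_t=\frac{\tau}{\tau+\sqrt{v_t/\delta}},\qquad\tau=\epsilon_{\rm alg}\sqrt{|B_0|/\delta},$$

and it satisfies $|P_tg_t|\le\tau$. The recursion for $y$ has $\kappa\tau$ in place of $\tau$. Both satisfy the first two bounds in (3).

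Fix a tuning and put $\Lambda=\max\{1/\delta,1/(L\gamma)\}$. Throughout, assume $s\le c\min\{\sigma,\sqrt{\Delta L}/\kappa\}$.

### B.2 Short Horizons

**Lemma B.1.** *If $T\le c\Lambda\Delta L/s^2$, some noiseless instance $F(x)$ has $T^{-1}\sum_t|F'(x_t)|\ge cs$.*

*Proof.* We prescribe gradients $g_t$ with $m_t>0$. They determine steps $h_t=\gamma P_tm_t$ and distinct points $x_1>\dots>x_T$, which we then interpolate. Define

$$k_t=\frac{1-\beta_1^t}{\delta_1}\asymp\min\{t,1/\delta\},\qquad P_*=\frac\tau{\tau+s\sqrt{k_T}},\qquad\Omega^2=L\gamma\delta P_*,\qquad\omega=c_1\min\{\Omega,1\},$$

where $c_1\le1$ is a small constant. The sequence $k_t$ is nondecreasing and concave. Let $C_1$ be a large constant.

**Constant gradients.** Take $g_t\equiv s$ and $F'(x)=(s-L\operatorname{dist}(x,\{x_1,\dots,x_T\}))_+$. The gap is at most

$$s^2/L+\sum_{t<T}\min\{sh_t,s^2/L\}.$$

Since $h_t\le\gamma s$, this settles the case $\Lambda=1/(L\gamma)$.

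If $\Lambda=1/\delta$, it suffices to obtain a gap of at most $C(s^2/L)T/k_T$, because $T/k_T\le C(1+\delta T)$. For constant gradients, $v_t\ge s^2\delta k_t/2$. Thus $P_t\le CP_*\sqrt{k_T/k_t}$ and $h_t\le Cs\Omega^2k_T/L$. The required gap bound follows if $k_T\le C$ or $\Omega k_T\le C$. We may therefore assume $\omega k_T\ge C_1$.

**Oscillating gradients.** Put

$$z_t=2+\cos\omega t,\qquad A=\frac s{1+\omega k_T},\qquad G_t=A(1+\omega k_t)\le s.$$

Prescribe $m_t=A\delta_1k_tz_t$, which corresponds to

$$g_t=A\big[z_t+(k_t-1)(z_t-z_{t-1})\big].$$

Then $|g_t|\le3G_t$, so $v_t\le18s^2\delta k_T$ and $P_t\ge P_*/5$. Second differences of $z$ have size at most $\omega^2$. Also $|z_{t+1}-z_t|\le\omega^2\min\{t+1,1/\omega\}\le C\omega^2k_t$, since $1/\omega\le k_T\le1/\delta$. For small $c_1$, it follows that

$$|g_{t+1}-g_t|\le CA\omega^2k_t\le\Omega^2Ak_t/5\le Lh_t.\tag{8}$$

In any run of at least $C/\omega$ consecutive indices, a constant fraction satisfy $|z_i-z_{i-1}|\ge\omega/4$. If $\omega k_t\ge C_1$ and $i\ge t/2$, each such index has $|g_i|\ge cG_t$. Applying this to the run $(T/2,T]$ proves the claimed average gradient bound.

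Applying it to the run $(t-k_t/2,t]$, where $\beta_2^{t-i}\ge1/2$, gives $v_t\ge c\delta k_tG_t^2$ when $\omega k_t\ge C_1$. When $\omega k_t<C_1$, the same bound follows from the Cauchy–Schwarz inequality $m_t^2\le2\delta_1k_tv_t$. Together with $v_{t+1}\le v_t+\delta g_{t+1}^2$, this yields

$$P_t\le CP_*\frac s{G_t}\sqrt{\frac{k_T}{k_t}},\qquad\frac{P_{t+1}}{P_t}\ge1-\frac C{k_t}.\tag{9}$$

**Interpolation for $\Omega\ge20$.** Here (8) gives $Lh_t\ge4(|g_t|+|g_{t+1}|)$. Set

$$F(x)=\sum_{t:\,g_t\ne0}g_t(x-x_t)\Big(1-\frac{L|x-x_t|}{4|g_t|}\Big)_+^2 .$$

The summands have nonoverlapping supports. Hence $F$ is $L$-smooth, $F'(x_t)=g_t$ and $|F|\le Cs^2/L$.

**Interpolation for $\Omega<20$.** Now $\omega\asymp\Omega$. Interpolate $F'$ linearly, and bring it to zero with slope $\pm L$ outside $[x_T,x_1]$. By (8), $F$ is $L$-smooth. Put $E_t=h_tm_{t+1}/\delta_1$ and $E_0=0$. From (9) and $\omega Ak_t\le\min\{G_t,sk_t/k_T\}$,

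$$E_t\le\frac{CG_th_t}{\omega}\le\frac{Cs^2}L\sqrt{\frac{k_t}{k_T}}.$$

The identity $g_t=(m_t-m_{t-1})/\delta_1+m_{t-1}$ gives

$$F(x_t)-F(x_{t+1})=\frac{h_t(g_t+g_{t+1})}2=\frac12\Big(E_t-\frac{P_t}{P_{t-1}}E_{t-1}\Big)+\frac{h_t(m_t+m_{t-1})}2.$$

The last term is at most $C\delta E_t\le CE_t/k_t$. By (9) and $k_t\ge tk_T/T$, every partial sum is at most

$$C\max_tE_t+C\sum_t\frac{E_t}{k_t}\le\frac{Cs^2}{L}\cdot\frac T{k_T}.$$

Between consecutive iterates, and on the two outer pieces, $F$ varies by at most $Cs^2/L$. This proves the gap bound. ∎

### B.3 Long Horizons

**Lemma B.2.** *If $\Lambda\le c\kappa^{2-p}(\sigma/s)^q$, some stateless instance of the form (6) has $\mathbb P(\partial_xF(x_t,y_t)=s)\ge0.7$ for every $t\ge C\kappa^2\Lambda$.*

*Proof.* For a large constant $C_*$, put

$$K=\max\{1,C_*\Lambda\kappa^{p-2}\}\le C_*\Lambda,\qquad\sigma_0=sK^{1/q},\qquad V=\gamma\min\{s,\tau/K\}.$$

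The hypotheses give $\sigma_0\le\sigma/6$. The total noise below has $L^p$ norm at most $6\sigma_0$. We will have $\lambda\le C\kappa$, so the last condition in (7) holds.

In the $x$ direction, return $K\partial_xF$ with probability $1/K$ and zero otherwise. By (3), $\mathbb E|x_t|\le4Vt$, so $|x_t|\le40Vt$ with probability at least $0.9$. It suffices to arrange $\lambda y_t\ge40Vt$ with probability at least $0.8$. From now on, $g,m,v,P$ refer to the $y$ direction, and $I_t\sim\operatorname{Bernoulli}(\theta)$ marks outliers.

**Small stabilizer: $\kappa\tau\le\sigma_0\Lambda^{1/p}$.** Take

$$f=0,\qquad\theta=10^{-10}/\Lambda,\qquad b=\sigma_0\theta^{1/q},\qquad\lambda=b/s=(K\theta)^{1/q}.$$

Return $g_t=-b+o_t$, where $o_t=I_t(\partial_yF+b)/\theta$ and $0\le\partial_yF\le b$. At an outlier, $o_t\le2g_t$. By (3), its total leftward contribution is at most $8\gamma\kappa\tau$. With probability at least $0.9$, there are at most $10\theta t$ outliers before time $t$.

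The term $-b$ contributes $\gamma P_kb(1-\beta_1^k)$ to the right at step $k$. Call $k$ *quiet* if $v_k\le100b^2/\theta$. Since $\mathbb Ev_k\le5b^2/\theta$, at least half of the steps before $t$ are quiet with probability at least $0.9$. At a quiet step, both $\kappa\tau$ and $\sqrt{v_k/\delta}$ are at most $10^{-4}b/\theta$. Each quiet step $k\ge1/\delta$ therefore contributes at least $2500\gamma\kappa\tau\theta$.

On both events, $y_t\ge\gamma\kappa\tau\theta t$ for $t\ge C\Lambda$. Hence

$$\lambda y_t\ge\kappa(K\theta)^{1+1/q}Vt\ge40Vt.$$

The last step uses $K\theta\ge10^{-10}C_*\kappa^{p-2}$ and $(2-p)(1+1/q)\le1$.

**Large stabilizer: $\kappa\tau>\sigma_0\Lambda^{1/p}$.** Put $M=\kappa\min\{\tau,sK\}$. Since $\kappa^pK\ge\Lambda$, we have $M\ge\sigma_0\Lambda^{1/p}$. Take

$$\theta=10^{-5}\Big(\frac{\sigma_0}M\Big)^p,\qquad\ell=\frac{\gamma M}{144},\qquad S=\frac{M}{10^4\Lambda},\qquad\lambda=\frac S{8s},\qquad f'(y)=S\sin\frac{2\pi y}\ell .$$

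Then (7) holds and $10^5\Lambda\le1/\theta\le C\kappa^2\Lambda$. With noise $-M(I_t-\theta)$,

$$g_t=S\sin(2\pi y_t/\ell)+\rho_t-MI_t,\qquad0\le\rho_t\le S/4.$$

*The iterate cannot retreat far.* We always have $m_t\le2S$. Each period contains an interval of length $\ell/3$ on which $g_t\le-S/4$. After $3/\delta$ consecutive queries in such an interval, $m_t\le0$. A passage through it from right to left could thus cover at most $8\gamma S/\delta<\ell/3$, including the entering step, which is impossible. Therefore $y_{t'}\ge y_t-2\ell$ for all $t'\ge t$.

*Isolated outliers advance it.* Call an outlier at time $j$ *isolated* if $\sum_{i\ne j}\beta_2^{|i-j|}I_i\le1/2$. By Markov's inequality, an outlier fails to be isolated with probability at most $4\theta/\delta\le4\cdot10^{-5}$. For an isolated outlier, the steps with $0\le k-j\le1/(4\delta)$ contain no other outlier and satisfy

$$m_k\le2S-\frac{\delta M}2\le-\frac{\delta M}4,\qquad v_k\le8S^2+3\delta M^2\le4\delta M^2,\qquad P_k\ge\frac13.$$

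These steps advance $y$ by at least $\gamma M/48=3\ell$.

Let $t\ge C/\theta$, and let $J$ count the isolated outliers up to time $t/2$. Then $y_t\ge3\ell J-2\ell(J+1)$. Apply Chebyshev's inequality to the number of outliers and Markov's inequality to the number of nonisolated ones. With probability at least $0.8$, this gives $y_t\ge\ell\theta t/4$. Writing $M=\kappa sKz$ with $z=V/(\gamma s)\le1$, we obtain

$$\lambda y_t\ge\frac{c\gamma\theta M^2t}{s\Lambda}\ge\frac{c\gamma sK(\kappa z)^{2-p}\,t}{\Lambda}\ge cC_*Vt.$$

Here $c$ does not depend on $C_*$, so a large $C_*$ finishes the proof. ∎

### B.4 Proof of Theorem 2

Take $s=C\varepsilon$ with $C$ large, and recall that $N(\nabla F)\ge|\partial_xF|/2$. Lemma B.1 excludes every $T\le c\Lambda\Delta L/s^2$. This proves the theorem if $\Lambda>c\kappa^{2-p}(\sigma/s)^q$. Otherwise, Lemma B.2 also excludes every $T\ge C\kappa^2\Lambda$. The accuracy condition makes these two ranges overlap, so the tuning fails at every horizon. ∎

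## C Analysis of Muon

### C.1 Driving Sign Momentum Uphill

**Lemma C.1.** *Let $h,\mu>0$ and $\beta\in[0,1)$, and let $H$ be a positive multiple of $6$. There is a function $f$ with $|f|\le\mu Hh/\pi$ and $\operatorname{Lip}(f')\le4\pi\mu/(Hh)$, and an unbiased history-dependent oracle for $f(y)+\mu y$, with the following properties.*

1. *Each call has at most two outcomes, and its noise has conditional $L^p$ norm at most $C_2\mu H^{1/q}$ for a universal $C_2$.*
2. *With probability at least $1/2$, scalar Muon with step $h$ satisfies $y_{t+1}\ge h(t/21-258H)$ for all $t\ge0$.*

*Proof.* Put $\delta=1-\beta$.

**Short memory: $\delta H\ge1$.** Take $f=0$, $\theta=\delta/1024$ and $g_t=-\mu+2\mu I_t/\theta$, where $I_t\sim\operatorname{Bernoulli}(\theta)$. This satisfies the first property, and

$$m_k=-\mu(1-\beta^k)+2048\mu\sum_{i\le k}\beta^{k-i}I_i.$$

If $k\ge1/\delta$ and $m_k\ge0$, then $64\sum_{i\le k}\beta^{(k-i)/2}I_i\ge1$. With $J_t=\sum_{i\le t}I_i$, at most $(1+128J_t)/\delta$ of the first $t$ steps therefore fail to move right.

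Apply Ville's inequality to the supermartingale $\exp(J_t-2\theta t)$. With probability at least $1/2$, we have $J_t\le2\theta t+1$ for all $t$. On this event, $y_{t+1}\ge h(t/2-258H)$.

**Long memory: $\delta H<1$.** Now $\beta^H\ge1/3$. Take $f(y)=-(\mu Hh/\pi)\sin(2\pi y/(Hh))$. At $y=kh$, the total slope is

$$\phi_k=\mu\big(1-2\cos(2\pi k/H)\big).$$

Read $k$ modulo $H$ in the range $(-H/6,5H/6]$. The slope lies in $[-\mu,0]$ for $k\le H/6$ and in $[0,3\mu]$ afterwards. Its sum over a period is $H\mu$.

Let $b_t=-m_t/\delta$, so that $b_t=\beta b_{t-1}-g_t$ and $y_{t+1}=y_t+h\operatorname{sign}(b_t)$. Define a *fast* and a *slow* momentum profile by

$$b_k^+=\beta^{k-5H/6}\mu+\sum_{j=k+1}^{5H/6}\beta^{k-j}\phi_j,\qquad b_k^-=\beta^{k+H/6}\mu\quad(-H/6\le k<0),\qquad b_0^-=0.$$

Positive slopes receive larger weights than negative ones. Hence $0<b_k^+\le10H\mu$ throughout, and $b_k^+\ge H\mu$ for $k\le0$.

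After each query at position $k$, the oracle leaves the momentum on one of these profiles. On the fast profile it adds no noise, since $b_k^+=\beta b_{k-1}^+-\phi_k$. At the end of a period, $b^+_{5H/6}=b^-_{-H/6}$, and the state is relabelled as slow. The initial state, with $k=0$ and $b=0$, is also slow.

From a slow state, the next query is at some $k\le0$, and the noiseless update $\bar b=\beta b_{t-1}-\phi_k$ lies in $[b_k^-,2\mu]$. The oracle chooses $g_t$ so that $b_t\in\{b_k^-,b_k^+\}$ with mean $\bar b$. This is unbiased, and the $p$th noise moment is at most $4\mu(10H\mu)^{p-1}$.

The iterate always moves right, except when it waits at $k=0$ with $b=0$. Call a query at $k=0$ from a slow state a *trial*. There $\bar b\ge\mu$, so the trial reaches the fast profile with probability at least $1/(10H)$.

Let $W_t$ and $J_t$ count trials and successful trials up to time $t$. Then $\exp(W_t/(20H)-J_t)$ is a supermartingale. With probability at least $1/2$, we therefore have $J_t\ge W_t/(20H)-1$ for all $t$. Successful trials occur in different periods, so on this event

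$$y_{t+1}/h\ge\max\{t-W_t,\ H(J_t-1)\}\ge\max\{t-W_t,\ W_t/20-2H\}\ge t/21-2H.\qquad∎$$

### C.2 Proof of Theorem 3

The upper bound is (2) at accuracy $\varepsilon/\kappa$. We prove the lower bound in three steps.

**Step 1. Embedding.** Put $a=\kappa/\sqrt r=\max N(G)/\|G\|_*$ and $s=3\varepsilon/a$, so $s\le c\min\{\sigma,\sqrt{\Delta L}\}$. By duality, there is a matrix $Z$ with $\|Z\|_{\rm op}=a$ and $\langle Z,G\rangle\le N(G)$ for all $G$. Let $(u_i,v_i)_{i\le r}$ be its singular vectors, with the leading pair first. Put $\rho=r-3$, and consider the matrices

$$x\,u_1v_1^\top+\frac y{\sqrt\rho}\sum_{i=2}^{r-2}u_iv_{i+1}^\top+u_r(z_1v_2+z_2v_r)^\top.$$

The coordinates $(x,y,z)$ are orthonormal. The three terms have mutually orthogonal row spaces and mutually orthogonal column spaces. If the oracle answers stay in this subspace, Muon acts on the terms separately. It is sign momentum with step $\eta$ on $x$, sign momentum with step $h=\eta\sqrt\rho$ on $y$, and normalized momentum on $z\in\mathbb R^2$.

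Our objectives depend only on $(x,y)$, so $N(\nabla F)\ge\langle Z,\nabla F\rangle=a\,\partial_xF$. It suffices to keep $\partial_xF=s$ at all $T$ iterates with probability at least $1/2$.

**Step 2. Three ranges of learning rates.** Set $\lambda=21/\sqrt\rho$ and $\mu=\lambda s$. Let $H$ be the least multiple of $6$ with

$$H\ge\frac{8\pi\mu}{Lh}=\frac{168\pi s}{L\rho\eta}.$$

*Large steps: $\eta\ge2\pi s/L$.* Choose $\ell\in[2\pi s/L,4\pi s/L]$ such that $\eta/\ell$ is an integer. Take $F=(s\ell/2\pi)\sin(2\pi x/\ell)$ without noise. It is $L$-smooth, has gap at most $2s^2/L$, and has derivative $s$ at every iterate.

*Intermediate steps: $\eta<2\pi s/L$ and $C_2\mu H^{1/q}\le\sigma/2$.* Use (6) with $f$ from Lemma C.1. Since $\eta H\le Cs/L$, we have $\mu Hh=21s\eta H\le Cs^2/L$, and (7) holds. Use the noise of Lemma C.1 in the $y$ direction until $x+\lambda y$ first falls below $-\Delta/(2s)$, and no noise afterwards. On the event in that lemma, induction gives $x_{t+1}=-\eta t$ and

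$$x_{t+1}+\lambda y_{t+1}\ge-21\cdot258\,\eta H\ge-\Delta/(2s)$$

for all $t$. Thus $\partial_xF=s$ forever with probability at least $1/2$.

*Small steps: $C_2\mu H^{1/q}>\sigma/2$.* The accuracy condition forces $H\ge12$, so minimality of $H$ gives $\eta\le Cs/(L\rho H)$. On the noiseless objective $\psi(x)$, the derivative stays equal to $s$ for at least

$$\frac\Delta{2s\eta}\ge c\rho H\frac{\Delta L}{s^2}\ge c\rho^{1+q/2}\frac{\Delta L}{s^2}\Big(\frac\sigma s\Big)^q\ge c\kappa^{q+2}T_\varepsilon$$

steps.

**Step 3. Making the oracle stateless.** Only the intermediate case uses the history, and we record that history in $z$. Up to time $T$, the histories form a finite tree. After duplicating deterministic outcomes, each internal node has two children, with node-dependent probabilities $\theta,1-\theta\in(0,1)$.

Process the nodes in breadth-first order. At each node, add $z$-noise $(1-\theta)w$ to the first outcome and $-\theta w$ to the second, where $w\in\mathbb R^2$ and $\|w\|\le\sigma/2$. This noise is centered and does not affect $x$ or $y$.

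For $w$ outside a finite union of lines, the two new $z$-momenta are nonzero, have different directions, and lead to positions not yet assigned to any node. Choose such a $w$ at every node. Distinct histories then have distinct query points. At each of these points, use the law of the corresponding node, and return the exact gradient elsewhere. This stateless oracle satisfies Assumption 1 and generates the same process in $(x,y)$. ∎
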